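# Predictability, recoding and complexity

Claude

*Autonomous unpublished manuscript*

The predictive information $I_X(N)$ of a stationary time series is the information that its past carries about the next $N$ symbols. Its divergent part has been proposed as the measure of complexity of the underlying dynamics, yet an invertible recoding of the series can change this part completely. We determine how much of it no recoding can remove. For an ergodic series of positive finite entropy rate, and any rate $a(N)\to\infty$, the least value of $\liminf I_Y(N)/a(N)$ over all recodings $Y$ is attained. It equals a coefficient $C(X)$ obtained from any one description by allowing a small fraction of its symbols to be changed. Stationary processing cannot increase $C$. For a totally ergodic series, $C$ vanishes at every rate exactly when the series is a recoding of independent noise. There are mixing series for which it is positive and finite at the logarithmic rate, at any sublinear power law, or at arbitrarily slow rates. When the predictive information is $O(N^\alpha)$ with $0<\alpha<1$, the coefficient of $N^\alpha$ adds over independent parts along any sequence of times on which it converges. In this class, two recodings that attain the coefficient along the same sequence have the same block entropies up to $o(N^\alpha)$.

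## 1 Introduction

A time series is one record of a dynamical system, and the same system can be recorded in many ways. The entropy rate became a property of the dynamics when Kolmogorov and Sinai showed that all faithful records share it. But the entropy rate measures randomness. Bialek, Nemenman and Tishby (2001), building on Grassberger (1986), proposed that complexity be read from the next term in the entropy of a long block, which they called the predictive information. They found that it grows logarithmically when finitely many parameters are being learned, and as a power law in nonparametric problems. They also argued that its divergent part is the only measure of complexity that is additive and independent of how the data are represented.

The changes of representation in that argument act within a fixed window of time. Without this restriction the invariance is lost: in Section 2 we recode independent noise into a series with power-law predictive information. It is therefore natural to ask whether any of the divergence belongs to the dynamics, and if so, how much.

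Our central result is that *the part of the predictive information that survives every recoding is exactly the part that survives a small density of errors* (Theorem 1). This holds for all ergodic processes of positive finite entropy rate, at every rate of divergence, when the coefficient of the divergence is measured by a lower limit. The resulting coefficient is an isomorphism invariant, and it cannot increase when we pass to a factor.

We then show that *a totally ergodic process has zero coefficient at all rates if and only if it is isomorphic to independent noise* (Theorem 2). The invariant thus detects every departure from the Bernoulli property in this class. In the other direction, *logarithmic, power-law and arbitrarily slow divergences can all be irremovable*, even for processes with trivial tail (Theorem 3).

Finally we return to additivity and uniqueness, for processes whose predictive information is $O(N^\alpha)$ with $0<\alpha<1$. *The coefficient of $N^\alpha$ adds over independent parts*, along any sequence of observation times on which it converges (Theorem 4). Moreover, *descriptions that are optimal along the same sequence agree to order $N^\alpha$ on the entropy of every fixed arrangement of blocks* (Theorem 5).

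The closest earlier work is that of Austin (2014). He constructed an isomorphism invariant from the idea that information shared by past and future should be counted only if it is robust to errors. We compare the two approaches in Section 5.1. One limitation should be stated now: our optimal recodings reach the lower bound along a subsequence of times. We do not prove that a single recoding reaches it at all large times.

## 2 A cautionary example

Fix $0<\alpha<1$. Let $b_n$ be fair bits, and let $K_n$ be positive integers with $P(K_n\ge k)=k^{\alpha-1}$, all independent. The series $X_n=(K_n,b_n)$ has no predictive information. Now record
$$Y_n=(K_n,\ b_n,\ b_{n+K_n}).$$
Each of $X$ and $Y$ determines the other by a rule that commutes with time translation.

The entropy of $Y_1,\dots,Y_N$ exceeds its extensive part by the expected number of sites $m>N$ of the form $n+K_n$ with $1\le n\le N$. Put $u_m=\sum_{n=1}^N P(K_n=m-n)\le 1$. The site $m$ has this form with probability between $u_m/2$ and $u_m$, and $\sum_{m>N}u_m=\sum_{k\le N}k^{\alpha-1}$. So the predictive information of $Y$ is of order $N^\alpha$.

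This divergence is fragile. If we erase the third entry whenever $K_n>w$, we alter a fraction at most $w^{\alpha-1}$ of the symbols, and what remains has bounded predictive information. We will see that fragility of this kind accounts exactly for what a recoding can remove.

## 3 Fundamentals

Logarithms are to base 2. A *process* is a stationary sequence $X=(X_n)_{n\in\mathbb Z}$ on a countable alphabet with $H(X_0)<\infty$. We write $X_m^n=(X_m,\dots,X_n)$, and $h(X)$ for the entropy rate. The predictive information is
$$I_X(N)=H(X_1^N)-Nh(X)=I(X_{-\infty}^0;X_1^N).\tag{1}$$
It is nondecreasing and concave, vanishes at $N=0$, and adds over independent processes. If $Z'_n=\phi(Z_{n-w}^{n+w})$, then data processing gives
$$I_{Z'}(N)\le H(Z_1^{N+2w})-Nh(Z)\le I_Z(N)+2wH(Z_0).\tag{2}$$

We call $X$ a *factor* of $Z$ if it is the image of $Z$ under a measurable map that commutes with the shift. If the map is almost surely invertible, each process is a *recoding* of the other. A process is *Bernoulli* if it has an i.i.d. recoding. It is *totally ergodic* if every power of the shift is ergodic, and it is a *K-process* if its future tail is trivial. K-processes are mixing, and hence totally ergodic.

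Say that $Z$ is *$\epsilon$-close* to $X$ if they have a jointly stationary coupling with $P(X_0\ne Z_0)<\epsilon$. This is closeness in Ornstein's $\bar d$ metric. We use two consequences of Fano's inequality. On a fixed finite alphabet, $h(Z)$ and $H(Z_1^m)/m$ are uniformly continuous in this metric. For fixed $X$, the entropy $H(X_0\mid Z_0)$ tends to zero with $P(X_0\ne Z_0)$, uniformly in $Z$.

Define
$$I^\epsilon_X(N)=\inf\{I_Z(N): Z\text{ is }\epsilon\text{-close to }X\}.\tag{3}$$
This increases as $\epsilon$ decreases, and it is at most $I_X(N)$. By concavity,
$$I_X^\epsilon(M)\le I_X^\epsilon(N)\le \frac NM\,I_X^\epsilon(M)\qquad(M\le N).\tag{4}$$
Fix a rate $a(N)\to\infty$ and an infinite set $\mathcal N$ of observation times, for example all of $\mathbb N$. The *intrinsic coefficient* of $X$ is
$$C(X)=\lim_{\epsilon\downarrow0}\ \liminf_{N\in\mathcal N}\ \frac{I_X^\epsilon(N)}{a(N)}\in[0,\infty].\tag{5}$$

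**Lemma 1.** *If $X$ is a factor of $X'$, then for each $\epsilon>0$ there are $\epsilon'>0$ and $c<\infty$ such that $I_X^\epsilon(N)\le I_{X'}^{\epsilon'}(N)+c$ for all $N$. Hence $C(X)\le C(X')$, and $C$ is unchanged by recoding.*

*Proof.* Choose a window $w$, a map $q$ from the alphabet of $X'$ to a finite set $Q$, and a function $\phi$ such that
$$P\big(X_0\ne\phi(qX'_{-w},\dots,qX'_w)\big)<\epsilon/2.$$
Put $\epsilon'=\epsilon/(4w+2)$. If $Z$ is $\epsilon'$-close to $X'$, then applying the same code to $Z$ gives a process $\epsilon$-close to $X$. Using Eq. (2) first for $q$ and then for $\phi$, its predictive information is at most $I_Z(N)+2w\log|Q|$. ∎

We also need to pass to ergodic components. Suppose that $(Y,Z)$ is stationary on a finite alphabet and $Y$ is ergodic. Almost every ergodic component $(Y,Z^\omega)$ has the same first marginal. The error probability and the entropy rate are averages over components, and block entropy is concave, so
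$$\int I_{Z^\omega}(N)\,d\omega\le I_Z(N).\tag{6}$$

As a first illustration, suppose that the $X_n$ are independent samples from a random distribution $Q$. Choose an approximation $\hat Q$ with finitely many values, each of finite support, whose expected total variation distance from $Q$ is below $\epsilon$. Samples from $\hat Q$ are $\epsilon$-close to $X$ and have predictive information at most $H(\hat Q)$. Thus $C(X)=0$ at every rate, whether or not $Q$ has finitely many parameters.

## 4 Recoding and predictability

### 4.1 Turning an approximation into a recoding

The processes in Eq. (3) may lose information about $X$ and may contain extra randomness. We must show that they can be imitated by recodings, which do neither.

Let $X$ be ergodic with $h=h(X)>0$, and let $B$ be a finite alphabet with $\log|B|>h$. Let $\mathcal G$ be the set of $B$-valued recodings $Y$ of $X$, with distance $P(Y_0\ne Y_0')$. It is nonempty by Krieger's (1970) generator theorem. Inside the complete space of all $B$-valued factor maps of $X$, it is the $G_\delta$ set on which $\inf_wH(X_0\mid Y_{-w}^w)=0$. So $\mathcal G$ is a Baire space, and we call a property *generic* if it holds on a countable intersection of dense open sets. Every member of $\mathcal G$ has entropy rate $h$, so $I_Y(N)$ is continuous on $\mathcal G$.

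We use a strong form of Krieger's theorem that comes from the method of Burton and Rothstein. See Burton, Keane and Serafin (2000). The statement below is Lemma 16 and Proposition 17 of Quas and Soo (2016), applied to the full shift.

> **Density theorem.** Let $Y\in\mathcal G$, and let $(Y,Z)$ be an ergodic stationary pair with $Z$ taking values in $B$ and $h(Z)\ge h$. Then there are $Y'\in\mathcal G$ for which the law of $(Y,Y')$ is arbitrarily close to that of $(Y,Z)$ in the weak topology.

To transfer predictive information with this theorem, we need $h(Z)$ to equal $h$ exactly, since any surplus would be multiplied by $N$. The next lemma arranges this at a cost that does not depend on $N$.

**Lemma 2.** *For $Y\in\mathcal G$ and $\eta>0$ there is $\epsilon>0$ with the following property. Let $(Y,Z)$ be an ergodic pair of $B$-valued processes with $P(Y_0\ne Z_0)<\epsilon$, and let $M$ be any integer. Then some $Y'\in\mathcal G$ within distance $\eta$ of $Y$ satisfies*
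$$I_{Y'}(N)\le I_Z(N)+2\qquad\text{for all }N\le M.$$

*Proof.* Let $\delta(s)\to0$ bound the difference of entropy rates between $B$-valued processes that are $2s$-close. Choose $s>0$ so that $t_0=\delta(s)/(\log|B|-h)$ satisfies $2s+t_0<\min(\eta,1)$. Since $h>0$, we can choose $m$ with
$$1+(1-s)H(Y_1^m)<mh.$$

We first lower the entropy rate. Let $V$ be an independent stationary Markov chain on $\{0,1\}$ with $P(V_0=1)=s$, which redraws its state with probability $\theta>0$ at each step. It is mixing, and $I_V\le1$. Obtain $Z'$ from $Z$ by writing a fixed letter wherever $V_n=1$. Then
$$mh(Z')\le H(V_1^m)+P\big(V_1^m\ne(1,\dots,1)\big)\,H(Z_1^m).$$
As $\theta$ and $\epsilon$ tend to zero, the right side tends to $H(V_0)+(1-s)H(Y_1^m)$. Fix $\theta$ and $\epsilon\le s$ so small that it is less than $mh$ for every admissible $Z$. Then $h-\delta(s)\le h(Z')<h$.

We next raise the entropy rate. Obtain $Z^t$ by replacing each symbol of $Z'$, independently with probability $t$, by a uniform letter. Condition on the past of $Z'$, the past noise, and whether the present symbol is replaced. This gives
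$$h(Z^t)\ge(1-t)h(Z')+t\log|B|.\tag{7}$$
The rate $h(Z^t)$ is continuous in $t$ and is at least $h$ at $t_0$. So it equals $h$ for some $t\le t_0$.

For this $t$ we have $P(Y_0\ne Z^t_0)<\eta$, and $I_{Z^t}\le I_Z+1$ by data processing. The pair $(Y,Z^t)$ is ergodic, being a factor of the product of an ergodic process and a mixing one. Apply the density theorem to it. The entropy rates of $Y'$ and $Z^t$ agree, and we can make their block entropies differ by at most 1 for all $N\le M$. ∎

### 4.2 The variational principle

**Theorem 1.** *Let $X$ be ergodic with $0<h(X)<\log|B|$, and let $a(N)\to\infty$.*

*(i) We have*
$$C(X)=\min_{Y\in\mathcal G}\ \liminf_{N\in\mathcal N}\frac{I_Y(N)}{a(N)}=\min_{Z}\ \liminf_{N\in\mathcal N}\frac{I_Z(N)}{a(N)},\tag{8}$$
*where $Z$ ranges over all processes that have $X$ as a factor. A generic $Y\in\mathcal G$ attains the minimum.*

*(ii) If $a(N)=o(N)$, a generic $Y\in\mathcal G$ also has $\limsup_{N\in\mathcal N}I_Y(N)/a(N)=\infty$.*

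*(iii) Let $X$ be a factor of an ergodic process $Z$, and let $F:\mathbb N\to\mathbb N$ be arbitrary. For generic $Y\in\mathcal G$ there are infinitely many $N$ such that*
$$I_Y(n)<I_Z(n)+a(n)\qquad\text{for all }N\le n\le F(N).$$

*Proof.* (i) If $X$ is a factor of $Z$, Lemma 1 gives $I_X^\epsilon\le I_Z+c$. So every lower limit in Eq. (8) is at least $C(X)$. If $C(X)=\infty$ we are done. Otherwise it suffices to show, for each $c>C(X)$ and each $N_0$, that the open set
$$\{Y\in\mathcal G:\ I_Y(N)<c\,a(N)\text{ for some }N\in\mathcal N,\ N\ge N_0\}$$
is dense.

Fix $Y$ and $\eta$, and take $\epsilon$ from Lemma 2. Choose $c'>C(X)$ and $\gamma\in(0,1)$ with $c'/(1-\gamma)<c$. Since $C(Y)=C(X)$, there are arbitrarily large $N\in\mathcal N$ for which some stationary pair $(Y,Z)$ has
$$P(Y_0\ne Z_0)<\gamma\epsilon,\qquad I_Z(N)<c'a(N).$$
Sending all letters outside $B$ to one letter of $B$ preserves both bounds. The ergodic components with error probability below $\epsilon$ have total weight at least $1-\gamma$. By Eq. (6), one of them has predictive information at most $c'a(N)/(1-\gamma)$ at time $N$. Lemma 2 turns it into a recoding $Y'$ within $\eta$ of $Y$, and $I_{Y'}(N)<c\,a(N)$ if $N$ was large enough.

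(ii) Fix $Y$ and $\eta$, and add uniform noise to $Y$ at a rate $0<t<\eta$. By Eq. (7), the entropy rate rises by at least $t(\log|B|-h)$. For any given $N$, the density theorem supplies $Y'\in\mathcal G$ within $\eta$ of $Y$ with
$$I_{Y'}(N)\ge tN(\log|B|-h)-1.$$
So for every $c$ and $N_0$, the open set where $I_Y(N)>c\,a(N)$ for some $N\ge N_0$ in $\mathcal N$ is dense.

(iii) Fix $Y$ and $\eta$, and take $\epsilon$ from Lemma 2. Since $Y$ is a factor of $Z$, some $B$-valued finite-window code of $Z$ differs from $Y$ with probability less than $\epsilon$. Its coupling with $Y$ is ergodic, and by Eq. (2) its predictive information is at most $I_Z+c$. Take any $N$ beyond which $a>c+2$, and apply Lemma 2 with $M=F(N)$. The required condition is open for each $N$, so we conclude as before. ∎

Part (iii) is a quantitative relative of Ornstein's (1970) theorem that factors of Bernoulli processes are Bernoulli. A factor can always be described with no more predictive information than the process it came from, up to an arbitrarily slow correction, over arbitrarily long ranges of $N$.

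### 4.3 When nothing survives

A mixing process with bounded predictive information is Bernoulli (Bradley 1980). Section 2 shows that the converse fails. Allowing errors turns this sufficient condition into a characterization.

**Theorem 2.** *A totally ergodic process $X$ is Bernoulli if and only if $I_X^\epsilon(N)$ is bounded in $N$ for each $\epsilon>0$. Equivalently, $C(X)=0$ at every rate $a$. If $X$ is not Bernoulli, there is a single function $a(N)\to\infty$ such that every process $Z$ with $X$ as a factor satisfies $I_Z(N)\ge a(N)-O(1)$.*

We use two known results. Let $\beta(g)$ be the total variation distance between the law of $(Z_{-\infty}^0,Z_{g+1}^\infty)$ and the product of its two marginals.

- Suppose that $Z$ is ergodic and $\beta(g)<1$ for some $g$. Then for some $p$ there is a partition into $p$ events, each invariant under the shift by $p$, such that $\beta(g)\to0$ conditionally on each event (Berbee 1979; see Bradley 2005, Section 4).
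- The *independent $m$-blocking* of $X$ is the concatenation of independent copies of $X_1^m$. An ergodic finite-alphabet process is Bernoulli if its $\bar d$ distance from its independent $m$-blocking tends to zero as $m\to\infty$ (Shields 1979).

*Proof of Theorem 2.* A Bernoulli process has bounded $I_X^\epsilon$ by Lemma 1. Once the converse is proved, the other statements follow from Lemma 1 on taking $a=I_X^\epsilon$ for an $\epsilon$ at which this function is unbounded.

Suppose then that every $I_X^\epsilon$ is bounded. By Krieger's theorem and Lemma 1 we may assume that the alphabet is finite. Fix $\epsilon$. For each $N$, choose an $\epsilon$-close process on the same alphabet whose predictive information at time $N$ is at most a constant $E$. A weak limit of the couplings is a pair $(X,Z)$ with $P(X_0\ne Z_0)\le\epsilon$ and $I(Z_{-m}^0;Z_1^m)\le E$ for all $m$.

By Eq. (6) and monotone convergence, we may pass to an ergodic component with error probability at most $\epsilon$ and $I(Z_{-\infty}^0;Z_1^\infty)<\infty$. Finite mutual information implies absolute continuity with respect to the product law, so $\beta(0)<1$ and Berbee's theorem applies. Condition on one of its events for which the expected fraction of errors in a period is at most $\epsilon$. Since $X$ is totally ergodic, its law is unchanged.

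Let $\mu_n$ and $\nu_n$ be the resulting laws of $X_1^n$ and $Z_1^n$. For two laws on words of equal length, let $d$ be the least expected fraction of mismatches in a coupling. Choose multiples $g$ and $n$ of $p$ with $\beta(g)<\epsilon$ and $n\ge g/\epsilon$. Couple one block at a time, ignoring the first $g$ symbols of each block. This gives $d(\nu_{kn},\nu_n^{\otimes k})\le2\epsilon$, and therefore
$$d(\mu_{kn},\mu_n^{\otimes k})\le4\epsilon\qquad\text{for all }k.$$

Now let $m\ge2n/\epsilon$. Every block of length $m$ is covered, apart from at most $2n$ sites, by whole blocks of the grid of mesh $n$. The independent $m$-blocking is thus within $5\epsilon$ of the independent $n$-blocking, and within $9\epsilon$ of $X$. Since $\epsilon$ was arbitrary, Shields' theorem applies. ∎

### 4.4 When the divergence survives: example

We now show that the logarithmic and power-law classes both contain processes whose divergence is intrinsic.

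**Theorem 3.** *Let $a$ be continuous, nondecreasing and unbounded, and suppose that $a(t)/t^\gamma$ is eventually nonincreasing for some $\gamma\in(0,1)$. Then there are a K-process $X$ and constants $\epsilon,c_1,c_2>0$ such that, for all large $N$,*
$$c_1a(N)\le I_X^\epsilon(N)\le I_X(N)\le c_2a(N).$$

The hypothesis allows $N^\alpha$ with $0<\alpha<1$, $\log N$, and arbitrarily slow rates. In particular, boundedness in Bradley's theorem cannot be relaxed to any prescribed rate of divergence.

*Proof.* The example is the problem of learning a random Boolean function whose input drifts on a hierarchy of time scales.

*The process.* Choose $T_0\ge4$ large, and $T_k$ with $a(T_k)=2^ka(T_0)$. Then $T_{k+1}\ge\lambda T_k$, where $\lambda=2^{1/\gamma}>2$. Let $G$ be the group of finitely supported binary sequences. Let $G_k$ be the subgroup, of order $2^k$, supported on the first $k$ places.

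At each time draw an independent level $L_n\ge0$ with $P(L_n>k)=1/T_k$, and then a step $\xi_n$ uniform in $G_{L_n}$. Put $S_0=0$ and $S_n-S_{n-1}=\xi_n$. Let $\sigma(x)$, $x\in G$, be fair bits independent of each other and of the steps. Define the stationary process
$$X_n=(\xi_n,\ \sigma(S_n)).$$

To see that $X$ is a K-process, consider a future tail event. Its probability given $\sigma$ and the steps up to time $m$ is a function of $\sigma(S_m+\cdot)$. Walks started from two points can be coupled to coincide from the first step of sufficiently high level onward. So this function is invariant under translations by $G$, and hence is almost surely constant. The event is therefore independent of $X_{-\infty}^m$ for every $m$, and is trivial.

*The upper bound.* Let $r(N)$ be the expected number of distinct points among $S_1,\dots,S_N$. Between steps of level above $k$ the walk stays in a coset of $G_k$, so
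$$r(N)\le2^k(1+N/T_k).$$
In particular $r(N)=o(N)$. Since $H(X_1^N)=NH(\xi_1)+r(N)$, we obtain $I_X(N)=r(N)\le2^{k+1}$ for $N\le T_k$.

*Estimates for the walk.* Given $M_n=\max_{i\le n}L_i$, the point $S_n$ is uniform in $G_{M_n}$. Thus $\pi(n)=P(S_n=0)$ is nonincreasing, and
$$\pi(n)=\mathbb E\,2^{-M_n}\le\sum_{i\ge0}2^{-i}e^{-n/T_i}.$$
Using $\lambda>2$, we get a constant $c$ such that
$$\pi(n)\le c\,2^{-k}\quad(n\ge T_k/2),\qquad \sum_{1\le n\le T_k}\pi(n)\le c\,2^{-k}T_k.\tag{9}$$
For $n\le2T_k$ we have $P(M_n>k+i)\le2^{1-i}$, so $\mathbb EM_n\le k+4$. Comparison with a geometric law gives $H(M_n)\le\mathbb EM_n+1$. Hence
$$H(S_n)\le H(M_n)+\mathbb EM_n\le2k+9\qquad(n\le2T_k).\tag{10}$$
This also shows that $H(X_0)<\infty$.

*A sampling inequality.* Let $Z$ be any process, and let $U$ be a process jointly stationary with the sequence of $N$-blocks of $Z$, with $U_0$ attached to $Z_1^N$. The joint process has entropy rate at least $Nh(Z)$ per block. By Eq. (1) and data processing,
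$$H(U_0)-h(U)\le H(U_0,Z_1^N)-Nh(Z)=I_Z(N)+H(U_0\mid Z_1^N).\tag{11}$$

Now let $Z$ be $\epsilon$-close to $X$, so that $H(X_0\mid Z_0)\le\delta$, where $\delta\to0$ with $\epsilon$. Take times $A=\{t_1<\dots<t_q=N\}$ with $t_1>t_0=0$, and gaps $g_l=t_l-t_{l-1}$. Let $U_0$ list the increments $S_{t_l}-S_{t_{l-1}}$ and the bits $\sigma(S_{t_l})$. Define $U_i$ in the same way in the other blocks.

Since the range is sublinear, $h(U)$ is just the entropy of the increments in one block. So $H(U_0)-h(U)=\mathbb E|S(A)|$, where $S(A)=\{S_t:t\in A\}$. Equation (11) becomes
$$I_Z(N)\ge\mathbb E|S(A)|-\delta q-\sum_{l=1}^q\min\{\delta g_l,\ H(S_{g_l})\}.\tag{12}$$

*The choice of times.* We need most gaps to be short, while repeated visits to a point remain rare. Put $\ell_i=\lceil T_{2i}\rceil$, so that $\ell_{i+1}\ge3\ell_i$. For large $k$ let
$$j=\lfloor\sqrt k\rfloor,\qquad m=2^{k-j},\qquad d=\lfloor T_k/m\rfloor,$$
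$$A=\Big\{ud-\sum_{i=1}^je_i\ell_i:\ 1\le u\le m,\ e_i\in\{0,1\}\Big\}.$$
Since $\lambda>2$ and $j=o(k)$, we have $d\ge3\ell_j$ for large $k$. So $A$ consists of $m$ separated clusters, it has $2^k$ elements, and its largest element is $N=md\le T_k$.

Fix $s\in A$. Within its cluster there are $2^{i-1}$ points whose highest digit differing from that of $s$ is $e_i$. They are at distance at least $\ell_i/2$ from $s$. Points that are $u$ clusters away are at distance at least $ud/2$. By Eq. (9) and the monotonicity of $\pi$,
$$\sum_{t\in A}\pi(|t-s|)\le1+c\sum_{i\ge1}2^{i-1}2^{-2i}+\frac{2^{j+1}}{\lfloor d/2\rfloor}\sum_{1\le n\le T_k}\pi(n)\le D,$$
where $D$ does not depend on $k$. The Cauchy–Schwarz and Jensen inequalities then give
$$\mathbb E|S(A)|\ge\frac{|A|^2}{\sum_{s,t\in A}\pi(|t-s|)}\ge\frac{2^k}{D}.$$

The gaps of $A$ consist of $m$ gaps of length at most $T_k$ and, for each $i\le j$, another $2^{k-i}$ gaps of length at most $\ell_i$. By Eqs. (10) and (12),
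$$2^{-k}I_Z(N)\ge\frac1D-\delta-\sum_{i\ge1}2^{-i}\min\{\delta\ell_i,\ 4i+9\}-2^{-j}(2k+9).$$
The series tends to zero with $\delta$ by dominated convergence, and the last term tends to zero as $k\to\infty$. For a sufficiently small fixed $\epsilon$ we conclude that $I_X^\epsilon(\lfloor T_k\rfloor)\ge2^k/(2D)$ for all large $k$. Monotonicity in $N$ completes the proof. ∎

## 5 $C$ as a measure of complexity

### 5.1 Invariants of dynamical systems

The subextensive entropy has a long history under names such as excess entropy and effective measure complexity; see Crutchfield and Feldman (2003). In that literature it is attached to a particular sequence of symbols.

For systems of entropy zero, ergodic theory has invariants that measure sublinear growth by counting Hamming balls (Ferenczi 1997, Katok and Thouvenot 1997). At positive entropy these counts grow exponentially, and changing the radius changes the extensive term, which hides the correction we want. In Eq. (3) each approximating process has its own extensive term subtracted before the infimum is taken.

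Kalikow (1982) proved that simple random walk in random scenery is not Bernoulli. Austin (2014) showed that, for a class of one-dimensional walks, the entropy of the scenery is an isomorphism invariant. His motivation was the mutual information between past and future. He expected that this information would not itself be invariant, and replaced it with a geometric quantity built from Hamming metrics.

The principle of requiring robustness to errors is thus Austin's. Our example in Section 4.4 is a random walk in random scenery on a different group, and Cantor sets of times also appear in his lower bound. What is new here, as far as we know, is the general theory: the equality with the least Shannon information over recodings, the exact zero set, and the additivity and uniqueness to which we now turn.

### 5.2 Taming the block boundaries

Additivity is not evident from Eq. (3). An approximation to a pair of independent processes can make them dependent, at an entropy cost of order $N$, far above the scale that we are measuring. We can restore independence inside a fixed block, but this destroys stationarity. We therefore first show that fixing the block boundaries gains little.

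Say that $W$ has *period $n$* if its law is invariant under the shift by $n$ and $H(W_1^n)<\infty$. Equation (1) then defines $I_W(N)$ for multiples $N$ of $n$. Such a $W$ is $\epsilon$-close to $X$ if they have a coupling of period $n$ whose expected fraction of mismatches is below $\epsilon$. Put
$$J_X^\epsilon(n)=\inf\{I_W(n):W\text{ has period }n\text{ and is }\epsilon\text{-close to }X\}\le I_X^\epsilon(n).$$

For a tuple of blocks $w=(w^{(1)},\dots,w^{(K)})$, the total correlation is
$$\mathrm{TC}(w)=\sum_iH(w^{(i)})-H(w).$$
It cannot increase when the blocks pass through independent channels. If $W$ has period $n$ and we cut $W_1^{Kn}$ into $n$-blocks, then
$$KI_W(n)=I_W(Kn)+\mathrm{TC}(W_1^{Kn}).\tag{13}$$

We use two operations.

*Replacement.* Suppose that $W$ has period $n$, and that a random word $w$ is coupled to $W_1^n$ with mismatch below $\eta$. Pass each block of $W$ independently through the conditional law of $w$ given $W_1^n$. The output $V$ has period $n$, and its blocks have the law of $w$. The mismatch with $X$ grows by less than $\eta$, and $I_V(N)\le I_W(N)$ for all multiples $N$ of $n$.

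*Random shift.* Suppose that $V$ has period $Kn$ and is $\epsilon$-close to $X$, and let $V^{(1)},\dots,V^{(K)}$ be its first $K$ blocks of length $n$. Shift the coupling by a multiple of $n$ chosen uniformly within one period. The result has period $n$, and its entropy rate and mismatch are unchanged. Its block entropy is at most $K^{-1}\sum_iH(V^{(i)})+\log K$. Hence
$$KJ_X^\epsilon(n)\le\sum_{i=1}^KH(V^{(i)})-Knh(V)+K\log K.\tag{14}$$

**Lemma 3.** *For every process $X$, all integers $K\ge2$ and $n\ge1$, and $\epsilon'=3^{-K-1}\epsilon$,*
$$I_X^\epsilon(Kn)\le J_X^{\epsilon'}(Kn)+3I_X^{\epsilon'}(n)+\log n+K\log K.$$

*Proof.* Write $N=Kn$ and drop the subscript $X$. Let $R^\eta$ be the infimum of $\mathrm{TC}(w)$, taken over the $K$ blocks of length $n$, among random words $w$ of finite entropy that can be coupled to $X_1^N$ with mismatch below $\eta$.

Take a process of period $N$ that is $\eta$-close to $X$, and replace its $N$-blocks by such a word $w$. The replacement adds less than $2\eta$ to the mismatch. Applying Eq. (14) and taking infima gives
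$$KJ^{3\eta}(n)\le J^\eta(N)+R^\eta+K\log K.\tag{15}$$

Put $\epsilon_i=3^{-i-1}\epsilon$, so that $\epsilon_K=\epsilon'$. By Eq. (13),
$$0\le R^{\epsilon_0}\le\dots\le R^{\epsilon_K}\le KI^{\epsilon'}(n).$$
So there is an index $1\le i\le K$ with $R^{\epsilon_i}-R^{\epsilon_{i-1}}\le I^{\epsilon'}(n)$.

Let $\gamma>0$. Choose $W$ of period $n$, $\epsilon_{i-1}$-close to $X$, with $I_W(n)\le J^{\epsilon_{i-1}}(n)+\gamma$. In particular $I_W(n)\le I^{\epsilon'}(n)+\gamma$. By Eqs. (13) and (15),
$$\begin{aligned}I_W(N)&\le KJ^{3\epsilon_i}(n)+K\gamma-R^{\epsilon_{i-1}}\\&\le J^{\epsilon'}(N)+I^{\epsilon'}(n)+K\log K+K\gamma.\end{aligned}\tag{16}$$
Thus $W$ is nearly optimal at time $N$, although its period is only $n$.

It remains to handle cuts inside the $n$-blocks. Choose a stationary $Z$ that is $\epsilon'$-close to $X$, with $I_Z(n)\le I^{\epsilon'}(n)+\gamma$. Replace the blocks of $W$ by words with the law of $Z_1^n$. The output $V$ has mismatch less than $2\epsilon_{i-1}+\epsilon'\le\epsilon$. For $0\le\tau<n$,
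$$\begin{aligned}H(V_{\tau+1}^{\tau+N})&\le H(V_{\tau+1}^n)+H(V_{n+1}^N)+H(V_1^\tau)\\&=H(V_1^N)+I(V_1^n;V_{n+1}^N)+I(Z_1^\tau;Z_{\tau+1}^n)\\&\le H(V_1^N)+I_W(n)+I_Z(n).\end{aligned}$$
In the last line we used
$$I(V_1^n;V_{n+1}^N)=I_V(n)+I_V(N-n)-I_V(N)\le I_V(n)\le I_W(n).$$

Shifting $V$ by a uniform $\tau$ gives a stationary process that is $\epsilon$-close to $X$. Its predictive information at time $N$ is at most $I_W(N)+I_W(n)+I_Z(n)+\log n$. Insert Eq. (16) and let $\gamma\to0$. ∎

For the rest of this section, $a(N)=N^\alpha$ with $0<\alpha<1$. Let $\mathcal P_\alpha$ be the class of all factors of processes whose predictive information is $O(N^\alpha)$. For $X\in\mathcal P_\alpha$, Lemma 1 gives a constant $A$, independent of $\epsilon$, such that $I_X^\epsilon(n)\le An^\alpha$ once $n$ is large. Lemma 3 then yields, for fixed $K$ and $\epsilon$ and all large $n$,
$$I_X^\epsilon(Kn)\le J_X^{\epsilon'}(Kn)+4AK^{-\alpha}(Kn)^\alpha.\tag{17}$$

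### 5.3 Independent parts

Say that the coefficient of $X$ *converges* along $\mathcal N$ if Eq. (5) is unchanged when $\liminf$ is replaced by $\limsup$. By a diagonal argument, any $\mathcal N$ has an infinite subset along which the coefficients of finitely many given processes all converge.

**Theorem 4.** *Let $X^1,\dots,X^k\in\mathcal P_\alpha$ be independent, and let $X=(X^1,\dots,X^k)$. At the rate $N^\alpha$,*
$$C(X)=\lim_{\epsilon\downarrow0}\ \liminf_{N\in\mathcal N}\ N^{-\alpha}\sum_{i=1}^kI_{X^i}^\epsilon(N).\tag{18}$$
*In particular, $C(X)=\sum_iC(X^i)$ if the coefficients of the $X^i$ converge along $\mathcal N$, or if all the $X^i$ have the same law.*

*Proof.* Approximating the components independently gives $I_X^{k\epsilon}\le\sum_iI^\epsilon_{X^i}$. So the left side of Eq. (18) is at most the right side.

Conversely, let $W$ have period $M$ and be $\eta$-close to $X$. Replace its blocks by words with the law of $X_1^M$. The output $V=(V^1,\dots,V^k)$ is $2\eta$-close to $X$, and its components are exactly independent within one block. Since $h(V)\le\sum_ih(V^i)$,
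$$I_W(M)\ge I_V(M)\ge\sum_iI_{V^i}(M).$$
This is the tensorization step familiar from transportation inequalities (Marton 1986). It gives
$$\sum_iJ_{X^i}^{2\eta}(M)\le J_X^\eta(M).\tag{19}$$

Fix $K$ and $\epsilon$, and let $M=K\lfloor N/K\rfloor$. Equations (17) and (19) show that, for large $N$,
$$\sum_iI_{X^i}^\epsilon(M)\le I_X^{\epsilon'/2}(N)+4kAK^{-\alpha}N^\alpha.$$
By Eq. (4), changing $M$ to $N$ on the left costs a factor $1+o(1)$. Hence the lower limit in Eq. (18) is at most $C(X)+4kAK^{-\alpha}$. Let $K\to\infty$, and then $\epsilon\to0$. ∎

For example, suppose that $X\in\mathcal P_\alpha$ and $C(X)>0$. Then $k+1$ independent copies of $X$ are not a factor of $k$ copies together with an independent i.i.d. process, however large its entropy.

### 5.4 Is the optimal description unique?

Among ergodic processes of positive entropy rate, Theorem 1 identifies $C$ as the largest invariant of recoding that never exceeds $\liminf_{N\in\mathcal N}I_X(N)/a(N)$. In the power-law class there is a stronger form of uniqueness: minimizing this one number fixes many others.

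Call a recoding $Y$ of $X$ *optimal along* $\mathcal N$ if $I_Y(N)/N^\alpha\to C(X)$ along $\mathcal N$. Under the hypotheses of Theorem 1, a generic recoding is optimal along some infinite subset of any prescribed set of times. For $F\subset\{1,\dots,L\}$, let $Y_{F,N}$ be the tuple of blocks $Y_{(i-1)N+1}^{iN}$ with $i\in F$.

**Theorem 5.** *Let $X\in\mathcal P_\alpha$, and let $Y$ and $Y'$ be recodings of $X$ that are both optimal along $\mathcal N$. Then, for every fixed $F$,*
$$H(Y_{F,N})-H(Y'_{F,N})=o(N^\alpha)\qquad(N\in\mathcal N).$$

*Proof.* Fix $\delta>0$. We have $C(Y)=C(X)$, and $Y$ is optimal. By Eqs. (4) and (17), there are $K$ and $\epsilon$ such that, for large $N\in\mathcal N$ and $M=K\lfloor N/K\rfloor$,
$$J_Y^\epsilon(M)\ge I_Y(M)-\delta N^\alpha.\tag{20}$$
Changing the block length from $N$ to $M$ changes each entropy in the theorem by $O(1)$.

Choose a finite-window code $Z$ of $Y'$ with $P(Z_0\ne Y_0)<\epsilon$. Each block of $Z$ is a function of the corresponding block of $Y'$ and a bounded number of further symbols. Hence
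$$\mathrm{TC}(Z_{F,M})\le\mathrm{TC}(Y'_{F,M})+O(1).$$

Cut $Y$ into periods of length $LM$. Independently in each period, pass the blocks indexed by $F$ jointly through the conditional law of $Z_{F,M}$ given $Y_{F,M}$. Leave the other blocks alone. The output $V$ is $\epsilon$-close to $Y$.

In each period, regard the blocks indexed by $F$ as one variable and each remaining block as a separate variable. The total correlation of these variables, per period, has not increased. That is,
$$H(V_{F,M})+\sum_{i\notin F}H(V^{(i)})-LMh(V)\le LI_Y(M)-\mathrm{TC}(Y_{F,M}).$$
Add $\mathrm{TC}(V_{F,M})=\mathrm{TC}(Z_{F,M})$ to both sides and apply Eq. (14):
$$LJ_Y^\epsilon(M)\le LI_Y(M)-\mathrm{TC}(Y_{F,M})+\mathrm{TC}(Y'_{F,M})+O(1).$$
By Eq. (20),
$$\mathrm{TC}(Y_{F,M})\le\mathrm{TC}(Y'_{F,M})+L\delta N^\alpha+O(1).$$

Finally, $H(Y_{F,M})=|F|\big(Mh(X)+I_Y(M)\big)-\mathrm{TC}(Y_{F,M})$, and likewise for $Y'$. Since both recodings are optimal,
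$$H(Y_{F,N})\ge H(Y'_{F,N})-L\delta N^\alpha-o(N^\alpha).$$
Let $\delta\to0$, and exchange the roles of $Y$ and $Y'$. ∎

All mutual and conditional mutual informations among finitely many blocks therefore agree, to order $N^\alpha$, in any two such optimal descriptions.

## 6 Discussion

The divergent predictive information of a series has two sources, the dynamics and the way they are recorded. Equation (8) separates them. What remains cannot be created by stationary processing. Among totally ergodic processes it vanishes at all rates only for recoded noise, and in the power-law class it has the additivity that Bialek, Nemenman and Tishby required.

The separation changes the reading of some familiar examples. When a fixed distribution is learned from independent samples, each further bit of knowledge affects fewer observations, and the divergence disappears once a small density of errors is allowed. In Section 4.4, by contrast, almost every observation is tied to structure at every time scale. The observed exponent alone cannot distinguish these situations. Whether the power law suggested for natural language is intrinsic is thus a further question, and Eq. (11) gives a way to prove that it is in a specified model.

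Some model assumptions are unavoidable. Ornstein and Weiss (2007) showed that an isomorphism invariant which can be estimated consistently for all ergodic finite-alphabet processes must be a function of the entropy rate. By Theorem 3, $C$ is not such a function at logarithmic or power-law rates.

Two questions remain open. We do not know whether additivity and uniqueness hold at the logarithmic rate, where the error terms in Lemma 3 are as large as the main term. We also do not know whether Theorem 1(iii) has a version valid at all times: if $X$ is an ergodic factor of $Z$ with positive entropy rate, and $I_Z(N)=O(N^\alpha)$, must some recoding $Y$ of $X$ have $I_Y(N)=O(N^\alpha)$?
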